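# No Shortcuts past Imperfect Process Verifiers: Reward Maximization Is as Hard as Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a process verifier that is accurate up to a constant factor, stochastic backtracking samples a reward-tilted language model with about $H^2$ verifier queries, where $H$ is the response length. This cost is known to be nearly optimal for sampling in total variation. Most users, however, want one good response and do not care about its distribution. Can beam search, tree search, or Best-of-$N$ over a crude sampler find such a response more cheaply?

We prove that no algorithm can in the worst case, and we determine how performance decays below the quadratic budget. Suppose that the verifier has multiplicative error $1+\varepsilon\le2$ and the action-level coverage is at most $C$. For budgets $CH\lesssim q\lesssim C\varepsilon^2H^2$, the optimal probability of matching the median reward of the tilted policy is
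$$\exp\big(-\Theta(C\varepsilon^2H^2/q)\big).$$
The same exponent governs coverage and KL-regularized regret. For binary alphabets and constant error, the lower bound holds with the loss of one logarithm in the exponent. The hard instances hide slow drifts in the verifier's scores, on time scales that shrink toward the end of the response.

## 1 Introduction

A process verifier scores partial responses so that a decoder can steer toward high reward. Its errors can be small at every position and still ruin a long generation. Rohatgi et al. (2025) formalized this problem and showed that it has an algorithmic remedy. Their sampler, VGB, extends the random walk of Sinclair and Jerrum (1989). It removes error amplification at a cost of $\widetilde O(H^2)$ steps once the leaves are suitably reweighted. They suggested that the quadratic cost might be a barrier, and Golowich et al. (2026b) confirmed this for sampling in total variation, up to logarithmic factors.

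**We show that the barrier remains when the only goal is high reward, and that the probability of success falls exponentially below it.**

### 1.1 The Hope: Search Might Be Cheaper than Sampling

Rohatgi et al. distinguish sampling from reward maximization (their Remark 2.1). They connect the two through *coverage*. Their Theorem 4.2 promises only that VGB gives typical target responses an $\Omega(1/H)$ fraction of their correct probability. Their Appendix B shows that this suffices to match the target's reward by Best-of-$N$ selection.

Coverage is a much weaker requirement than accuracy in total variation, so one might expect it to be much cheaper. The existing lower bound rules out total variation error $1/10$ with $o(H^2/\log^2H)$ queries. It leaves room for a linear-time algorithm that covers the target within a factor of two. Such an algorithm would make backtracking unnecessary for reward maximization.

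### 1.2 The Difficulty: A Search Algorithm Gets Many Tries

To defeat a sampler, it is enough to exhibit one biased decision. A search algorithm can take both sides of that decision and keep the better result. It can also compare many completions, share work between their prefixes, and move its budget to branches that look lucky. A lower bound must therefore show that *every* response the algorithm examines misses a set carrying nearly all of the target's mass.

### 1.3 Our Contributions

Let $\Lambda:=C\varepsilon^2H^2/(q+CH)$, where $q$ is the query budget.

**A lower bound for reward maximization (Section 4.1).** We construct instances on which the tilted policy earns reward at least $0.9$, except with probability $e^{-\Omega(\Lambda)}$. A $q$-query algorithm earns more than $0.1$ only with probability $e^{-\Omega(\Lambda)}$. This holds even though the algorithm knows the base model and sees exact outcome rewards.

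**The optimal tradeoff (Section 4.2).** A blockwise version of VGB matches this exponent up to an absolute constant, jointly in $H$, $\varepsilon$, $C$ and $q$. Thus reward maximization costs $\Theta(C\varepsilon^2H^2)$ queries once $\varepsilon\gtrsim H^{-1/2}$. We also obtain the optimal coverage and regret at each budget. Action-level sampling and VGB lie at the two ends of this curve.

**Small alphabets and large errors (Section 4.3).** The lower bound extends to every action space $\mathcal A$, and to errors as large as $H$. For $1\le\varepsilon\le H$, reward maximization costs $|\mathcal A|\varepsilon^2H^2$ queries up to one logarithm, and the VGB walk itself attains this.

### 1.4 Paper Organization

Section 2 defines the model, and Section 3 motivates the construction. Section 4 states the results, and Section 5 discusses their limits. Appendix A covers related work. Appendices B–E contain the proofs.

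## 2 Preliminaries

**KL-regularized alignment.** We fix the prompt and omit it. An instance has a finite action space $\mathcal A$, a base policy $\pi_{\rm ref}$ on $\mathcal A^H$, a reward $r^\star:\mathcal A^H\to[0,1]$, a temperature $\beta>0$, and a verifier $\widehat V$ defined on prefixes. Prefixes of base probability zero are discarded. Set
$$\tau:=e^{r^\star/\beta},\qquad \pi^\star\propto\pi_{\rm ref}\cdot\tau,\qquad V^\star(v):=\mathbb E_{\pi_{\rm ref}}[\tau(y)\mid y\text{ extends }v].$$
The policy $\pi^\star$ maximizes $J_\beta(\pi):=\mathbb E_\pi[r^\star]-\beta D_{\sf KL}(\pi\|\pi_{\rm ref})$. The regret of a policy $\pi$ is $J_\beta(\pi^\star)-J_\beta(\pi)=\beta D_{\sf KL}(\pi\|\pi^\star)$. The *action-level coverage* is
$$\mathcal C_{\rm act}:=\max_{v,a}\frac{\pi^\star(a\mid v)}{\pi_{\rm ref}(a\mid v)}=\max_{v,a}\frac{V^\star(va)}{V^\star(v)}.$$

**Verifier error.** An instance is *$\varepsilon$-accurate* if $\widehat V=\tau$ on complete responses and
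$$(1+\varepsilon)^{-1}\le\widehat V(v)/V^\star(v)\le1+\varepsilon$$
for every prefix $v$. This is Assumption 4.1 of Rohatgi et al., extended to the empty prefix. It implies their average-case Assumption 4.2, so our lower bounds hold under that assumption too.

**Algorithms.** A *$q$-query algorithm* evaluates $\widehat V$ at most $q\ge1$ times in every execution and then outputs a response. We denote the law of the output by $\widehat\pi$. The algorithm may be randomized and adaptive, may query arbitrary prefixes, and may use unlimited computation. It knows $H$, $\mathcal A$, $\beta$, $\varepsilon$ and an upper bound $C$ on $\mathcal C_{\rm act}$.

In our lower bounds, $\pi_{\rm ref}$ is uniform and known. In our upper bounds, each verifier query is accompanied by at most one call to $\pi_{\rm ref}$.

**Reward maximization.** A response is *competitive* if its reward is at least the median reward under $\pi^\star$, defined as $\max\{t:\pi^\star(r^\star\ge t)\ge1/2\}$.

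**Remark 2.1 (Graded rewards).** If $\tau$ were $\{0,1\}$-valued, multiplicative accuracy would reveal exactly which prefixes can be completed, and search would be easy. The question concerns tilts with several positive values.

## 3 Pitfalls of Single-Scale Constructions

This section is informal, and the proofs do not rely on it.

**Example 3.1 (One hidden sign).** Give each first action a hidden sign $\sigma\in\{\pm1\}$. At each of the next $L$ steps, multiply the verifier's score by an independent bounded factor with constant variance and mean $(1+\alpha\sigma)^{1/L}$. Over a large alphabet the noise averages out, so the true value of the first action is about $1+\alpha\sigma$ times its score. The verifier therefore has error $O(\alpha)$, and the sign has mean about $\alpha$ under $\pi^\star$.

Each factor carries $O(\alpha^2/L^2)$ information about the sign, so reproducing this bias takes about $L^2$ observations. This makes sampling hard. A search algorithm that wants a positive sign, however, simply tries a few first actions.

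**Example 3.2 (Many hidden signs).** Concatenate $B=H/L$ such blocks. Under $\pi^\star$, the signs along a response sum to about $\alpha B$. Suppose that high reward is available only when the sum is at least $\alpha B/2$. An algorithm can bias every sign with about $BL^2=H^2/B$ queries. Alternatively, it can ignore the signs and try $e^{O(\alpha^2B)}$ rollouts. For constant $\alpha$, the second strategy is nearly linear unless $B\gtrsim\log H$. So this construction cannot give a bound above $H^2/\log H$.

Our construction uses shorter blocks, and more of them, as the response proceeds. An algorithm that keeps only a few prefixes cannot get through the early blocks by luck. An algorithm that keeps many prefixes has little budget left for each, and then fails on the later blocks.

## 4 The Price of Imperfect Process Verifiers: Tight Tradeoffs

### 4.1 Main Lower Bound: Reward Maximization

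Recall that
$$\Lambda=\frac{C\varepsilon^2H^2}{q+CH}.$$

**Theorem 4.1 (Main lower bound).** *There is an absolute constant $c>0$ such that the following holds whenever $\varepsilon\in(0,1]$, $C\ge8$ and $\Lambda\ge1/c$. There are an action space with $|\mathcal A|\le CH^{17}$ and a temperature $\beta=\Theta(1/(H\log C))$ such that, for every $q$-query algorithm, some $\varepsilon$-accurate instance with uniform $\pi_{\rm ref}$ and $\mathcal C_{\rm act}\le C$ satisfies*
$$\pi^\star(r^\star\ge0.9)\ge1-e^{-c\Lambda}\qquad\text{and}\qquad\widehat\pi(r^\star>0.1)\le e^{-c\Lambda}.\tag{1}$$

For example, take $C$ and $\varepsilon$ constant. With an exact verifier, $O(H)$ expected queries give a sample from $\pi^\star$. With the imperfect verifier, $H^{1.9}$ queries give reward above $0.1$ only with probability $\exp(-\Omega(H^{0.1}))$.

**Overview of analysis.** We divide the first part of the response into segments. From one segment to the next, the number of blocks doubles and their length falls by a factor of four. The cost of biasing all signs in segment $j$ is then proportional to $8^{-j}$. The probability of passing that segment by luck is $\exp(-\Omega(2^j\Lambda))$.

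Follow any explored path to the last segment $j$ that it enters with too few queries below it to bias the signs. Unless this is the final segment, the path leaves it through a node that holds an $8^{-(j+1)}$ share of the budget. There are at most $8^{j+1}$ such nodes, so a union bound applies. A potential function handles the adaptive choice of these nodes (Appendix B).

We then attach continuations of *equal value but different reward* to the paths that pass and those that fail. This turns the sign condition into a reward gap without changing any earlier value (Appendix C).

### 4.2 Matching Guarantees: Blockwise Backtracking

The following algorithm runs the VGB walk inside a block, commits to the block, and continues.

> **Algorithm 1: Block-VGB.** Input: block length $L\in[H]$ and coverage bound $C\ge1$.
>
> Set $\Gamma:=4C$ and $u:=\varnothing$. While $|u|<H$, set $\ell:=\min\{L,H-|u|\}$ and $v:=u$, and repeat the following step until a commit occurs.
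>
> 1. With probability $1/(\Gamma+1)$, move $v$ to its parent, or stay if $v=u$.
> 2. With the remaining probability:
>    - If $|v|<|u|+\ell$, draw $a\sim\pi_{\rm ref}(\cdot\mid v)$ and move to $va$ with probability $\widehat V(va)/(\Gamma\widehat V(v))$.
>    - If $|v|=|u|+\ell$, *commit* by setting $u:=v$, with probability $1/(\Gamma\ell)$.
>
> Return $u$.

**Theorem 4.2 (Matching upper bound).** *Let $\varepsilon\in(0,1]$, and consider $\varepsilon$-accurate instances with $\mathcal C_{\rm act}\le C$.*

1. *Block-VGB makes $O(CHL)$ queries in expectation. Both $1+\chi^2(\pi^\star\|\widehat\pi)$ and $1+\chi^2(\widehat\pi\|\pi^\star)$ are at most $\exp(O(\varepsilon^2H/L))$.*
2. *There is an absolute constant $c'$ such that, for every $q\ge c'CH$, a truncation of Block-VGB is a $q$-query algorithm with $\widehat\pi(G)\ge e^{-c'(1+\Lambda)}$ for every set $G$ with $\pi^\star(G)\ge1/2$.*

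In the next two corollaries, $\varepsilon\in(0,1]$ and $C\ge8$. The worst case is over all $\varepsilon$-accurate instances with $\mathcal C_{\rm act}\le C$.

**Corollary 4.1 (Reward maximization).** *If $q\ge c'CH$ and $\Lambda\ge1/c$, the optimal worst-case probability that a $q$-query algorithm returns a competitive response is $e^{-\Theta(\Lambda)}$. If $\varepsilon^2H$ exceeds an absolute constant, then $\Theta(C\varepsilon^2H^2)$ queries are necessary and sufficient for success probability $2/3$. The latter statement also holds for expected query counts.*

**Corollary 4.2 (Coverage and regret).** *Suppose that $q\ge c'CH$ and that $\Lambda$ exceeds a sufficiently large absolute constant.*

1. *Every $q$-query algorithm has an instance on which*
$$\Pr_{y\sim\pi^\star}\left[\frac{\pi^\star(y)}{\widehat\pi(y)}>e^{c\Lambda/2}\right]\ge1-2e^{-c\Lambda/2}.$$
*Conversely, some $q$-query algorithm keeps this ratio at most $e^{c'(1+\Lambda)}$ with $\pi^\star$-probability at least $1/2$, on every instance.*
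2. *With $q$ queries in expectation, the optimal worst-case value of $(J_\beta(\pi^\star)-J_\beta(\widehat\pi))/\beta$ is $\Theta(\Lambda)$.*

Hence, for constant $C$ and $\varepsilon$, the $O(H)$ coverage factor in Theorem 4.2 of Rohatgi et al. already requires $\Omega(H^2/\log H)$ queries. The same is true of any polynomial coverage factor.

**Remark 4.1 (Hard budgets).** The exponential bounds concern a hard limit on queries. Under a limit in expectation, one can succeed with probability $\Omega(1/\Lambda)$ by occasionally paying the full cost.

**Remark 4.2 (Expected-reward verifiers).** In our hard instances, $\tau$ is $2^{\Omega(H)}$ times larger on responses with $r^\star\ge0.9$ than on all others. One may instead take a rescaling of $\tau$ as the reward, so that $V^\star$ is the expected reward of a base rollout. The gap in (1) then becomes an exponentially large ratio.

### 4.3 Lower Bounds for Small Alphabets and Large Errors

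**Theorem 4.3 (Arbitrary action spaces).** *Let $|\mathcal A|=D\ge2$, $H\ge2$ and $0<\varepsilon\le H$. Define*
$$m:=\lceil17\log_DH\rceil,\qquad\Lambda_D:=\frac{\min\{1,\varepsilon^2\}}{m}\cdot\frac{D\varepsilon^2H^2}{q+D\varepsilon^2H}.$$
*There are an absolute constant $c>0$ and a temperature $\beta=\Theta(1/(H\log D))$ with the following property. If $\Lambda_D\ge1/c$, then every $q$-query algorithm has an $\varepsilon$-accurate instance with uniform $\pi_{\rm ref}$ on which (1) holds with $\Lambda_D$ in place of $\Lambda$.*

For binary alphabets, constant error and $q\ge H$, the exponent is $\Omega(H^2/(q\log H))$. At the budget $o(H^2/\log^2H)$ considered by Golowich et al. (2026b), the total variation error is therefore $1-H^{-\omega(1)}$, and high reward is found only with probability $H^{-\omega(1)}$.

**Proposition 4.1 (VGB as a search algorithm).** *On any $\varepsilon$-accurate instance, the non-lazy VGB walk visits a competitive response within $12(1+\varepsilon)^2H^2$ steps with probability at least $2/3$.*

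Each step needs at most $|\mathcal A|$ new queries, and the algorithm can return the best response it visits. So for $1\le\varepsilon\le H$ and large $H$, the query complexity of reward maximization lies between $\Omega(|\mathcal A|\varepsilon^2H^2/m)$ and $O(|\mathcal A|\varepsilon^2H^2)$. The two bounds agree up to a constant when $|\mathcal A|\ge H^{\Omega(1)}$.

## 5 Conclusion

In the worst case, giving up distributional accuracy does not avoid the quadratic cost of an imperfect process verifier. Cutting the budget by a factor $\Lambda$ costs a factor $e^{\Theta(\Lambda)}$ in both coverage and success probability. We leave two directions for future work.

- **Fixed alphabets.** Theorem 4.3 loses a logarithm. For fixed alphabets, our upper and lower bounds also differ in their dependence on $\varepsilon$ as $\varepsilon\to0$.
- **Structured rewards.** Our instances have prefixes of equal value but very different attainable rewards. It would be useful to identify conditions relating these quantities under which search becomes subquadratic.

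# Part I: Additional Discussion

## A Additional Related Work

**Lower bounds with process verifiers.** The closest result is the $\Omega(H^2/\log^2H)$ sampling lower bound of Golowich et al. (2026b), which answered a question of Hayes and Sinclair (2010). The near-quadratic barrier for sampling is their result, and we claim no novelty for the familiar principle in Example 3.1 that a drift of $1/L$ takes $L^2$ observations to detect. Our contributions are the multiscale construction, the exponential tradeoff, and the lower bound for reward maximization.

Golowich et al. (2026a) analyze sequential Monte Carlo and show that myopic methods need $\Omega(\log H/\log\log H)$ particles. They also find that criteria predicting sampling error need not predict task accuracy, which is one motivation for our question. Zhu and Lu (2026) prove exponential lower bounds under a per-step Bellman error condition. That condition permits value errors exponential in $H$, whereas our verifiers can be uniformly accurate within any constant factor above one.

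**Search with process verifiers.** Botta et al. (2025) give query bounds for constrained generation with exact verifiers. Azarmehr et al. (2026) study test-time search as a Markov chain with rewinding. Appendix C of Rohatgi et al. (2025) defeats beam search by contrasting a subtree of moderate rewards with one containing rare high rewards. Our final continuations use the same contrast.

**Techniques.** Conditional independence given a query transcript, combined with a martingale, is a standard route to direct product theorems; see Drucker (2012). Here the algorithm also chooses which subproblems to solve by choosing a path, and it may try many overlapping paths.

Block-VGB combines the VGB walk with blockwise decoding (Mudgal et al., 2024). Its analysis and Proposition 4.1 use standard facts about electrical networks (Chandra et al., 1989; Levin et al., 2009).

# Part II: Proofs and Supporting Results

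## B A Multiscale Probing Problem

### B.1 Construction

Fix integers $B\ge1$, $J\ge0$ and $d\ge2$, and reals $K>1$ and $\alpha>0$ with
$$\alpha\le\min\left\{\frac1{12},\frac{K-1}{4K}\right\}.\tag{2}$$
Define
$$x_-:=\frac{K+1}{2K},\qquad x_+:=\frac{K+1}{2},\qquad s:=\sqrt{(x_+-1)(1-x_-)}=\frac{K-1}{2\sqrt K}.$$
Then $x_+/x_-=K$ and $\frac12\le x_-<1<x_+\le K$. Moreover,
$$2\alpha\le1-x_-\le s\le x_+-1.\tag{3}$$

**Segments and blocks.** For $0\le j\le J$, let $B_j:=2^jB$ and $L_j:=4^{J-j}$. Write
$$L:=L_0,\qquad n_j:=\sum_{i<j}B_iL_i,\qquad n:=n_{J+1}\in[BL,2BL).$$
Let $\mathcal T$ be the complete $d$-ary tree of depth $n$. *Segment $j$* consists of the depths $n_j+1,\dots,n_{j+1}$. It is divided into $B_j$ consecutive *blocks* of $L_j$ depths each.

A *head* is a node at the first depth of a block. For a non-root node $v$, let ${\rm hd}(v)$ be the head of its block on the path to $v$, which may be $v$ itself.

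**Signs and labels.** Each head $u$ receives an independent uniform sign $\sigma_u$. Given the signs, each node $v$ in segment $j$ receives an independent label $X_v\in\{x_-,x_+\}$ with mean
$$(1+\alpha\sigma_{{\rm hd}(v)})^{1/L_j}.$$
This mean lies in $[1-\alpha,1+\alpha]$, so the label is well defined by (3).

A path *passes* segment $j$ if the signs of its $B_j$ heads in that segment sum to at least $\alpha B_j/2$. A leaf is *typical* if its path passes every segment. Finally, set
$$k:=\alpha^2B,\qquad k_j:=\alpha^2B_j=2^jk,\qquad t_j:=2^{-10}s^2B_jL_j^2=8^{-j}t_0.$$

### B.2 Typical Leaves Are Hard to Find

A *prober* adaptively reveals labels. It may probe a new node $v$, and so learn $X_v$, if the parent of $v$ is the root or has already been probed.

**Lemma B.1.** *Suppose that $s\le1$ or $t_0\le e^{k_J/64}$. A prober making at most $t_0$ probes reaches a typical leaf with probability at most $19e^{-k/128}$.*

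**Proof.** We may fix the prober's internal randomness. We may also assume that $e^{k/128}\ge16$, since otherwise the bound exceeds one.

*Step 1: The effect of one probe.* The likelihood of a transcript is a product of factors, each involving a single sign. Hence the signs are independent given the transcript. Let $b_u$ be the conditional mean of $\sigma_u$. Initially every $b_u$ is zero.

Probing a node $v$ in segment $j$ changes only $b:=b_{{\rm hd}(v)}$. Let $b'$ be its new value, and condition on the preceding transcript. Then $\mathbb E[b']=b$. Since $X_v$ takes two values, $b'$ is an affine function of $X_v$, so
$$\operatorname{Var}(b')=\frac{\operatorname{Cov}(\sigma_{{\rm hd}(v)},X_v)^2}{\operatorname{Var}(X_v)}.$$
The covariance equals
$$\tfrac12(1-b^2)\big((1+\alpha)^{1/L_j}-(1-\alpha)^{1/L_j}\big)\in[0,2\alpha/L_j].$$
The conditional mean $\xi$ of $X_v$ satisfies $|\xi-1|\le\alpha$. By (3), $\operatorname{Var}(X_v)=(x_+-\xi)(\xi-x_-)\ge s^2/4$. Therefore
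$$\mathbb E[1+b'^2]\le(1+\rho_j)(1+b^2),\qquad\text{where }\rho_j:=\frac{16\alpha^2}{s^2L_j^2}.\tag{4}$$
Note that $\rho_jt_j=k_j/64$.

*Step 2: Lightly explored subtrees reveal little.* Let $N(w)$ count the probed strict descendants of $w$. Fix $j$. For $w$ at depth $n_j$, let
$$\Phi_w:=\prod_u(1+b_u^2),$$
where $u$ ranges over all heads of segment $j$ below $w$. Consider the nonnegative potential
$$\Psi:=\sum_{|w|=n_j}e^{-\rho_jN(w)}(\Phi_w-1),$$
which starts at zero.

A probe outside segment $j$ does not increase $\Psi$. A probe in segment $j$ changes a single term. By (4), the conditional expectation of that term after the probe is at most
$$e^{-\rho_j(N(w)+1)}\big((1+\rho_j)(\Phi_w-1)+\rho_j\big)\le e^{-\rho_jN(w)}(\Phi_w-1)+\rho_j.$$
Put $z:=k_j/64$. At the end of the run, we then have $\mathbb E[\Psi]\le\rho_jt_0=8^jz$.

From now on, all quantities refer to the final transcript. Call a node $w$ at depth $n_j$ *light* if $N(w)\le t_j$. Let $\mathcal E_j$ be the event that some light node at depth $n_j$ has $\Phi_w\ge e^{2z}$. On this event,
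$$\Psi\ge e^{-z}(e^{2z}-1)=4\sinh(z/2)\cosh(z/2)\ge ze^{z/2}.$$
Markov's inequality gives
$$\Pr[\mathcal E_j]\le8^je^{-k_j/128}.\tag{5}$$

*Step 3: A path below a light node is unlikely to pass.* Fix a transcript outside $\mathcal E_j$, a light node $w$ at depth $n_j$, and a path from $w$ to depth $n_{j+1}$. Since $x\le2\log(1+x)$ on $[0,1]$, Cauchy–Schwarz shows that the heads on this path in segment $j$ satisfy
$$\sum_ub_u\le\sqrt{2B_j\log\Phi_w}\le\sqrt{4B_jz}=\frac{\alpha B_j}{4}.$$
Their signs are conditionally independent. By Hoeffding's inequality,
$$\Pr[\text{the path passes segment }j\mid\text{transcript}]\le e^{-k_j/32}.\tag{6}$$

*Step 4: Few paths need to be considered.* Call a node $v$ at depth $n_{j+1}$ a *$j$-candidate* if its ancestor at depth $n_j$ is light and one of the following holds:

- $j<J$ and $v$ is not light;
- $j=J$ and $v$ was probed.

The transcript determines the set of candidates. The root is light, so the path to any probed leaf has a last light node among the depths $n_0,\dots,n_J$. If that node is at depth $n_j$, then the path contains a $j$-candidate. Consequently, if a typical leaf is probed, then for some $j$ the path to some $j$-candidate passes segment $j$.

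For $j<J$, the $j$-candidates have disjoint subtrees, each containing more than $t_{j+1}$ probes. There are thus at most $8^{j+1}$ of them.

The number of $J$-candidates is at most $t_0$. If $s\le1$, there are none, because reaching a leaf from depth $n_J$ takes $B_J>t_J$ probes. Under either hypothesis of the lemma, there are at most $e^{k_J/64}$ of them.

Combining these counts with (5) and (6), the probability of probing a typical leaf is at most
$$\sum_{j\ge0}9\cdot8^je^{-2^jk/128}+e^{-k_J/64}\le18e^{-k/128}+e^{-k/64}\le19e^{-k/128}.$$
Here we used $2^j\ge j+1$ and $8e^{-k/128}\le1/2$. ∎

### B.3 Typical Leaves Carry Almost All the Weight

Define $W(v):=1$ at the leaves and $W(v):=\frac1d\sum_{i=1}^dX_{vi}W(vi)$ at the other nodes. Let $X_{\le v}$ be the product of the labels on the path to $v$. The contribution of atypical leaves to $W({\rm root})$ is
$$W_{\rm atyp}:=d^{-n}\sum_{y\text{ atypical}}X_{\le y}.$$

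**Lemma B.2.** *Suppose that $k\ge8$ and $d\ge2^{14}K^4n^8$. With probability at least $1/2$,*
$$e^{-3\alpha}\le W(v)\le e^{3\alpha}\ \text{ for all }v\in\mathcal T,\qquad\text{and}\qquad W_{\rm atyp}\le8e^{-k/8}.\tag{7}$$

**Proof.** For $v$ in segment $j$, let $M(v):=(1+\alpha\sigma_{{\rm hd}(v)})^{g/L_j}$, where $g$ is the number of depths in the block of $v$ that lie strictly below $v$. Set $M({\rm root}):=1$.

Fix an internal node $v$, and consider the variables $X_{vi}M(vi)\in[0,2K]$ for $i\in[d]$. There are two cases.

- If $v$ is the root or ends a block, these variables are i.i.d. with mean $\mathbb E[1+\alpha\sigma_{vi}]=1=M(v)$.
- Otherwise, given $\sigma_{{\rm hd}(v)}$, they are i.i.d. with mean $M(v)$.

By Hoeffding's inequality, their average differs from $M(v)$ by more than $\alpha/(4n)$ with probability at most
$$2\exp\left(-\frac{d\alpha^2}{32K^2n^2}\right)\le2e^{-4n\sqrt d}.$$
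The last step uses $\alpha^2\ge1/B\ge1/n$ and $\sqrt d\ge128K^2n^4$. There are at most $d^n\le e^{n\sqrt d}$ internal nodes. So with probability at least $3/4$, none of them has such a deviation.

On that event, each average is within a factor $e^{\alpha/n}$ of $M(v)$. Since $W=M=1$ at the leaves, induction up the tree gives $W(v)/M(v)\in[e^{-\alpha},e^\alpha]$. As $M(v)\in[1-\alpha,1+\alpha]$, the first part of (7) follows.

For the second part, fix a leaf $y$. By symmetry, and after averaging over the labels,
$$\mathbb E[W_{\rm atyp}]=\mathbb E\Big[\mathbf 1\{y\text{ atypical}\}\prod_u(1+\alpha\sigma_u)\Big],$$
where $u$ ranges over the heads on the path to $y$. This is the probability that $y$ is atypical when those signs are independent with mean $\alpha$. By Hoeffding's inequality, it is at most $\sum_je^{-k_j/8}\le2e^{-k/8}$. Markov's inequality gives the second part of (7) with probability at least $3/4$. ∎

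## C Proofs of Theorems 4.1 and 4.3

We prove both theorems at once by encoding $\mathcal T$ in responses. Random passwords prevent an algorithm from jumping ahead in the tree, and they make each label expensive to observe.

### C.1 Choice of Parameters

Let $\alpha:=\min\{1,\varepsilon\}/12$. We use two encodings.

| | Encoding I (Theorem 4.1) | Encoding II (Theorem 4.3) |
|---|---|---|
| $D$ | $\lfloor C/4\rfloor$ | the alphabet size |
| $m$ | $1$ | $\lceil17\log_DH\rceil$ |
| $d$ | $H^{17}$ | $D^m$ |
| $K$ | $3$ | $(1+\varepsilon/2)^2$ |
| $\mathcal A$ | $[d]\times[D]$ | $[D]$ |

In Encoding I, $s^2=1/3$ and $(K-1)/(4K)=1/6$. In Encoding II, $s\in[\varepsilon/4,\varepsilon/2]$ and $(K-1)/(4K)\ge\min\{1,\varepsilon\}/8$. So (2) holds in both cases. The quantity
$$\Lambda_0:=\frac{\alpha^2}{m}\cdot\frac{s^2DH^2}{q+s^2DH}$$
is within an absolute constant factor of $\Lambda$ in Encoding I, and of $\Lambda_D$ in Encoding II. By choosing $c$ small, we may assume that $\Lambda_0$ exceeds any given absolute constant. The same then holds for $H\ge\Lambda_0$.

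Let $J\ge0$ be the least integer such that $L=4^J\ge2^{25}q/(s^2DH)$, and let $B:=\lfloor H/(240mL)\rfloor$. We have $L\le2^{27}(q+s^2DH)/(s^2DH)$, and hence $\alpha^2H/(mL)\ge2^{-27}\Lambda_0$. In particular $H/(mL)$ is large, so $B\ge H/(480mL)$. It follows that
$$k\ge2^{-36}\Lambda_0,\qquad mn\le\frac H{120},\qquad mt_0\ge2^{-19}s^2HL\ge\frac{32(q+1)}{D}.\tag{8}$$

Lemma B.2 applies, because $k$ and $H$ are large, $K\le H^2$, $n\le H$ and $d\ge H^{17}$.

Lemma B.1 also applies. This is immediate if $s\le1$. If $s>1$, then we are in Encoding II with $\varepsilon>2$, so $\alpha=1/12$ and
$$k_J=\alpha^2B\sqrt L\ge\alpha^2\sqrt{BL}=\Omega\big(\sqrt{H/\log H}\big).$$
Since $t_0\le s^2(BL)^2\le H^4$, we get $t_0\le e^{k_J/64}$ for large $H$.

### C.2 The Random Instance

Draw the signs and labels as in Appendix B. Give each non-root node of $\mathcal T$ an independent uniform *password* in $[D]^m$. The base policy is uniform on $\mathcal A^H$.

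**Responses.** A response consists of $n$ *moves* followed by a *tail* of $\ell$ actions. Each move gives the address $i\in[d]$ of a child of the current node, together with a guess at that child's password.

- In Encoding I, a move is a single action in $[d]\times[D]$.
- In Encoding II, a move is $m$ actions spelling the address, followed by $m$ actions spelling the guess.

A prefix is *alive* if all guess symbols in it are correct, and *dead* otherwise. For $v\in\mathcal T$, let $\langle v\rangle$ be the unique alive prefix that reaches $v$ in $|v|$ complete moves. A tail is *winning* if all its $[D]$-valued symbols equal $1$. In Encoding I these symbols are the second coordinates. A uniform tail is winning with probability $D^{-\ell}$.

Set $U(v):=D^{m|v|}X_{\le v}$ and $R:=D^{H/40}$. In both encodings $K\le D^{2m}$, and the moves use at most $2mn\le H/60$ actions. So (8) gives
$$1\le U(v)\le D^{3mn}\le R,\qquad R^{39}\le D^\ell\le R^{40},\qquad R\ge2^n\ge\max\{2,e^k\}.\tag{9}$$

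**Rewards.** Let $\tau_0(y):=0$ if $y$ is dead. If $y$ extends $\langle v\rangle$ for a leaf $v$ of $\mathcal T$, let
$$\tau_0(y):=\begin{cases}U(v)&\text{if }v\text{ is atypical},\\ U(v)\,D^\ell\,\mathbf 1\{\text{the tail is winning}\}&\text{if }v\text{ is typical}.\end{cases}$$
Define
$$\tau:=1+R\tau_0,\qquad\beta:=\frac1{43\log R},\qquad r^\star:=\beta\log\tau.$$
Call $y$ a *jackpot* if it is alive, reaches a typical leaf, and has a winning tail. By (9), jackpots have $\tau\in[R^{40},R^{43}]$, and all other responses have $\tau\in[1,R^3]$. Hence $r^\star\in[0.9,1]$ on jackpots and $r^\star\in[0,0.1]$ elsewhere.

**Values.** Let $V_0$ be the value function of $\tau_0$, so that $V^\star=1+RV_0$. At a leaf $v$ of $\mathcal T$, we have $V_0(\langle v\rangle)=U(v)$ whether or not $v$ is typical. A uniform guess is correct with probability $D^{-m}$. Backward induction therefore gives
$$V_0(\langle v\rangle)=U(v)W(v)\qquad\text{for all }v\in\mathcal T.\tag{10}$$

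**Verifier.** Let $\widehat V:=1+R\widehat V_0$, where $\widehat V_0$ is defined as follows.

1. On dead prefixes, and on prefixes containing a tail action, $\widehat V_0:=V_0$.
2. At $\langle v\rangle$, $\widehat V_0:=U(v)$.
3. In Encoding II, consider an alive prefix that extends $\langle v\rangle$ by a nonempty incomplete move containing $g\ge0$ guess symbols. There, $\widehat V_0:=U(v)D^g\sqrt{x_-x_+}$.

**Lemma C.1.** *If (7) holds, the instance is $\varepsilon$-accurate and $\pi^\star(\text{jackpot})\ge1-12e^{-k/8}$. In Encoding I, it also satisfies $\mathcal C_{\rm act}\le C$.*

**Proof.** We use the following fact: if $x\le\lambda x'$ with $x,x'\ge0$ and $\lambda\ge1$, then $1+Rx\le\lambda(1+Rx')$. It therefore suffices to prove the ratio bounds for $V_0$ and $\widehat V_0$.

In case 1 the verifier is exact, and this case includes all complete responses. In case 2, it is within a factor $e^{3\alpha}$ by (10). In case 3, $V_0$ equals $U(v)D^g$ times the average of $X_{vi}W(vi)$ over the addresses $i$ consistent with the prefix. There the verifier is within a factor $\sqrt Ke^{3\alpha}$. In all cases the factor is at most
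$$(1+\varepsilon/2)e^{3\alpha}\le(1+\varepsilon/2)\big(1+\min\{1,\varepsilon\}/3\big)\le1+\varepsilon.$$

In Encoding I, a move multiplies $V_0$ by at most $Dx_+e^{6\alpha}\le4D\le C$. A tail action multiplies it by at most $D$. So $\mathcal C_{\rm act}\le C$.

Finally, (7), (9) and (10) give
$$\pi^\star(\text{not jackpot})\le\frac{1+RW_{\rm atyp}}{R\,W({\rm root})}\le e^{1/4}\big(e^{-k}+8e^{-k/8}\big)\le12e^{-k/8}.\qquad∎$$

### C.3 Reduction to Probing

**Lemma C.2.** *On the random instance, any $q$-query algorithm outputs a jackpot with probability at most $20e^{-k/2048}$.*

**Proof.** We build a prober that draws the passwords itself and simulates the algorithm. It treats the algorithm's output as one further query.

The prober reads each query from left to right and stops at the first incorrect guess symbol. Whenever it reads a complete correct move into a node $v$, it probes $v$ unless it has done so already. It then answers the query as if every leaf of $\mathcal T$ were atypical. This answer requires only labels that it has probed.

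The answers agree with the true verifier until the prober first probes a typical leaf. Hence, if the real execution outputs a jackpot, the prober probes a typical leaf. By Lemma B.1, this happens within the first $\lfloor t_0\rfloor$ probes with probability at most $19e^{-k/128}$. It remains to bound the probability that the simulation makes more than $t_0$ probes.

Call a comparison with a password symbol a *test* if that symbol has not yet been guessed correctly. Each query causes at most one failed test. Each probe of a node is preceded by $m$ successful tests on that node's password. So making more than $t_0$ probes requires at least $z:=\lceil mt_0\rceil$ successful tests.

Fix the labels and the algorithm's randomness. The simulation is then determined by the sequence of test outcomes. At most $\binom{q+1+z}{z}$ outcome sequences end at the $z$-th success and contain at most $q+1$ failures. Each such sequence prescribes the values of $z$ distinct password symbols, so it has probability at most $D^{-z}$.

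Now apply $\binom Nz\le(1+x)^Nx^{-z}$ with $x=4/D\le2$. The probability of $z$ successes is at most
$$\binom{q+1+z}{z}D^{-z}\le e^{4(q+1)/D}(3/4)^z\le e^{z/8}e^{-z/4}=e^{-z/8},$$
where the second inequality uses (8). By (3), $s\ge2\alpha$, so $z\ge t_0\ge k/256$. Adding the two probability bounds proves the lemma. ∎

**Proof of Theorems 4.1 and 4.3.** By Lemma B.2, the event (7) has probability at least $1/2$. Conditioned on it, Lemma C.2 shows that the algorithm outputs a jackpot with probability at most $40e^{-k/2048}$. Some fixed instance satisfying (7) therefore obeys the same bound.

By Lemma C.1, this instance has the required accuracy and coverage, and $\pi^\star(\text{jackpot})\ge1-12e^{-k/8}$. Since $k\ge2^{-36}\Lambda_0$, both inequalities in (1) hold for a sufficiently small absolute constant $c$. ∎

## D Proofs of the Upper Bounds

Write
$$\kappa:=1+\varepsilon,\qquad\mu(v):=\pi_{\rm ref}(v)\widehat V(v),\qquad\mu^\star(v):=\pi_{\rm ref}(v)V^\star(v).$$
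Then $\mu/\mu^\star\in[1/\kappa,\kappa]$ and $\sum_a\mu^\star(va)=\mu^\star(v)$. Also, $\mu^\star(v)=V^\star(\varnothing)\pi^\star(v)$.

### D.1 Proof of Theorem 4.2

Since $\kappa\le2$, we have $\widehat V(va)\le\kappa^2C\,\widehat V(v)\le\Gamma\widehat V(v)$. So Algorithm 1 is well defined. Let $\gamma:=1/(\Gamma+1)$.

**Lemma D.1.** *Consider a block of length $\ell$ that starts at $u$. The probability of committing to any bottom node $y$ of the block is within a factor $e^{8\varepsilon}$ of $\pi^\star(y\mid u)$. From any node of the block, the expected number of steps until the commit is at most $68\ell^2/\gamma$.*

**Proof.** The walk moves from $v$ to $va$ with probability $\gamma\mu(va)/\mu(v)$, and from $va$ to $v$ with probability $\gamma$. At a bottom node, it commits with probability $\gamma/\ell$. Let $\mathcal G(v,w)$ be the expected number of steps taken from $w$ up to and including the commit, for the walk started at $v$. Detailed balance gives
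$$\mu(v)\mathcal G(v,w)=\mu(w)\mathcal G(w,v).\tag{11}$$

*Distribution.* Define the effective conductance below $v$ by
$$g(v):=\frac{\mu(v)}{\ell}\ \text{ at bottom nodes},\qquad g(v):=\sum_a\left(\frac1{\mu(va)}+\frac1{g(va)}\right)^{-1}\ \text{ elsewhere}.$$
For $v\ne u$, let $f(v)$ be the probability that the walk from $v$ reaches the parent of $v$ before committing. First-step analysis and induction from the bottom give $f(v)=\mu(v)/(\mu(v)+g(v))$. A second induction, using the additivity of $\mu^\star$, shows that a node at height $i$ above the bottom satisfies
$$\frac{(\ell+i)\,g(v)}{\mu^\star(v)}\in[1/\kappa,\kappa].\tag{12}$$

Hence $-\log f(v)=\log(1+g(v)/\mu(v))$ lies in an interval that depends only on the height of $v$. The length of this interval is at most $(\kappa^2-\kappa^{-2})/\ell\le6\varepsilon/\ell$.

By (11), the probability of committing to $y$ is
$$\frac\gamma\ell\,\mathcal G(u,y)=\frac{\gamma\,\mathcal G(u,u)}{\ell\,\mu(u)}\cdot\mu(y)\prod_vf(v),$$
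where $v$ ranges over the $\ell$ nodes strictly below $u$ on the path to $y$. Divide this by $\pi^\star(y\mid u)=\mu^\star(y)/\mu^\star(u)$. As $y$ varies, the logarithm of the ratio varies by at most $2\log\kappa+6\varepsilon\le8\varepsilon$. Both distributions sum to one, so the ratio lies in $[e^{-8\varepsilon},e^{8\varepsilon}]$.

*Time.* By (11) and $\mathcal G(w,u)\le\mathcal G(u,u)$, the expected time from $u$ is
$$\sum_w\mathcal G(u,w)\le\mathcal G(u,u)\sum_w\frac{\mu(w)}{\mu(u)}\le\kappa^2(\ell+1)\,\mathcal G(u,u).$$
The probability of leaving $u$ in a given step and never returning is $\gamma g(u)/\mu(u)$. So (12) gives $\mathcal G(u,u)\le2\kappa^2\ell/\gamma$, and the expected time from $u$ is at most $64\ell^2/\gamma$.

For $v\ne u$, repeat this calculation for the walk stopped when it reaches the parent of $v$. It takes at most $1/\gamma$ expected steps from $v$. It therefore reaches the parent or commits within $\kappa^2\ell/\gamma$ expected steps. Summing over the path from $v$ to $u$ adds at most $4\ell^2/\gamma$. ∎

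**Proof of Theorem 4.2.** Let $b:=\lceil H/L\rceil$ be the number of blocks, and let $S:=68L^2/\gamma$. Each step uses at most one new query, so the expected query count is $O(bS)=O(CHL)$.

By Lemma D.1, the conditional law of each block satisfies
$$1+\chi^2\le1+(e^{8\varepsilon}-1)^2\le e^{c_1\varepsilon^2}$$
in both directions, for an absolute constant $c_1$. The likelihood ratio of a response is the product of its block ratios. Taking conditional second moments one block at a time gives $1+\chi^2\le e^{c_1\varepsilon^2b}$ in both directions. This proves part 1.

For part 2, let $\pi^\star(G)\ge1/2$. By Cauchy–Schwarz, the untruncated algorithm satisfies
$$\widehat\pi(G)\ge\frac{\pi^\star(G)^2}{1+\chi^2(\pi^\star\|\widehat\pi)}\ge\tfrac14e^{-c_1\varepsilon^2b}.$$

Divide time into windows of $\lceil2S\rceil$ steps. Until the algorithm finishes, each window contains a commit with conditional probability at least $1/2$. Stop the algorithm after $Mb$ windows, where $M:=\lceil8(c_1+3)\rceil$, and output an arbitrary response if it has not finished. The probability of this is at most
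$$\Pr[{\rm Bin}(Mb,1/2)<b]\le e^{-Mb/8}\le\tfrac18e^{-c_1\varepsilon^2b}.$$

The truncated algorithm therefore outputs an element of $G$ with probability at least $\frac18e^{-c_1\varepsilon^2b}$. It makes at most $c_2CHL$ queries, for an absolute constant $c_2\ge1$. Given $q\ge c_2CH$, take
$$L:=\min\{H,\lfloor q/(c_2CH)\rfloor\}.\tag{13}$$
Then $\varepsilon^2b=O(1+\Lambda)$, which proves part 2. ∎

### D.2 Proof of Proposition 4.1

The non-lazy VGB walk is the random walk on the generation tree in which the edge above $v$ has conductance $\mu(v)$. We use two standard facts about finite networks (Levin et al., 2009, Chapters 9–10).

- The expected commute time between two vertices is twice the sum of the edge conductances, multiplied by the effective resistance between them.
- The effective resistance is at most the energy $\sum_e\theta(e)^2/\mu(e)$ of any unit flow $\theta$ between them.

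Let $G$ be the set of competitive responses, merged into one vertex, and let $Z:=V^\star(\varnothing)$. The conductances sum to at most $\kappa HZ$. Send flow $\theta(v):=\pi^\star(v\mid G)$ through the edge above $v$. This is a unit flow from the root to $G$. Since $\theta(v)\le2\pi^\star(v)\le2\kappa\mu(v)/Z$, its energy is at most
$$\frac{2\kappa}Z\sum_{v\ne\varnothing}\theta(v)=\frac{2\kappa H}{Z}.$$
The expected hitting time of $G$ is therefore at most $4\kappa^2H^2$. Markov's inequality completes the proof. ∎

## E Proofs of the Corollaries

**Proof of Corollary 4.1.** On an instance satisfying (1), $\pi^\star(r^\star\ge0.9)\ge1-1/e>1/2$. So every competitive response has reward at least $0.9$, and the algorithm succeeds with probability at most $e^{-c\Lambda}$. For the matching bound, apply Theorem 4.2(2) to the set of competitive responses.

Now suppose that $\varepsilon^2H\ge2/c$. Every $q\le cC\varepsilon^2H^2/2$ has $\Lambda\ge1/c$, and so allows success probability at most $1/e$. If an algorithm succeeds with probability $2/3$, stopping it at four times its worst-case expected query count leaves success probability at least $5/12>1/e$. This proves the lower bound for expected query counts.

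For the upper bound, Theorem 4.2(2) gives constant success probability with $O(C\varepsilon^2H^2)$ queries. Repeat it a constant number of times and return the response with the highest reward. ∎

**Proof of Corollary 4.2.** For part 1, take an instance satisfying (1), and let $G:=\{r^\star\ge0.9\}$. The responses in $G$ with $\pi^\star/\widehat\pi\le e^{c\Lambda/2}$ have $\pi^\star$-mass at most $e^{c\Lambda/2}\widehat\pi(G)\le e^{-c\Lambda/2}$. Also $\pi^\star(G^c)\le e^{-c\Lambda}$. Together these give the lower bound.

For the converse, consider the algorithm of Theorem 4.2(2). The set on which $\pi^\star/\widehat\pi>e^{c'(1+\Lambda)}$ has $\widehat\pi$-mass less than $e^{-c'(1+\Lambda)}$. By that theorem, its $\pi^\star$-mass is less than $1/2$.

For part 2, take an algorithm that makes at most $q$ queries in expectation. Stop it after $4q$ queries, which changes its output with probability at most $1/4$. Theorem 4.1 applies to the stopped algorithm with exponent at least $c\Lambda/4$. On the resulting instance, $\pi^\star(G^c)\le e^{-c\Lambda/4}$, while the original algorithm has $\widehat\pi(G^c)\ge3/4-e^{-c\Lambda/4}\ge1/2$. By the data processing inequality,
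$$D_{\sf KL}(\widehat\pi\|\pi^\star)\ge\widehat\pi(G^c)\log\frac1{\pi^\star(G^c)}-\log2\ge\frac{c\Lambda}8-\log2=\Omega(\Lambda).$$
Conversely, Block-VGB with the block length (13) makes at most $q$ queries in expectation and satisfies
$$D_{\sf KL}(\widehat\pi\|\pi^\star)\le\log\big(1+\chi^2(\widehat\pi\|\pi^\star)\big)=O(1+\Lambda)=O(\Lambda).\qquad∎$$
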